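# Resolution limits of nonmonotone Direct Search Methods for nonsmooth and nonlinearly constrained convex mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well a convex problem with $n$ continuous and $p$ unrelaxable integer variables can be solved with $Q$ evaluations, when there are no derivatives and the constraints only answer yes or no. Let $N=n+p$, and let $Q$ lie between a polynomial in the problem size and a suitable exponential. Started at a sufficiently interior point, a randomized nonmonotone Direct Search Method that only compares values reaches, up to a prescribed tolerance, every level set that is wide enough in the integer variables. It suffices that the set contain the intersection of a cube of half-side $O(N/\ln Q)$ with a concentric ball of radius $O(N/\sqrt{\ln Q})$. No method works with a cube of smaller order, even for $p=1$, nor with a ball of smaller order when $n=O(p)$. For box-constrained problems that are $G$-Lipschitz in the integer variables for the $\ell_q$ norm, with $q$ finite and fixed, the best attainable error is of order $Gp^{1/q}\sqrt{p/\ln Q}$. The polynomials involved have high degree.

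**Keywords** Nonmonotone · Direct Search Methods · Unrelaxable integer variables · Extreme barrier · Evaluation complexity · Derivative free

## 1 Introduction

A Direct Search Method (DSM) moves along search directions and decides by looking at function values. A nonmonotone DSM accepts a trial point when its value lies below a reference $\varphi$, which may exceed the current value [11]. García Palomares [10] gave a common framework for such methods on box-constrained mixed-integer problems and proved convergence to stationary points. He left nonlinear constraints and global minimization for future research. We treat both for the convex problem

$$\underset{(x;z)\in\mathcal F}{\text{minimize}}\ g(x;z),\qquad \mathcal F=\Omega\cap(\mathbb R^n\times\mathbb Z^p). \tag{1}$$

Nothing can be evaluated at a fractional $z$. The convex set $\Omega$ is handled by the extreme barrier, so an infeasible trial reveals only that it is infeasible.

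The convergence theory of mixed-integer DSMs is local [1, 10, 16], and the recent complexity bounds for nonmonotone DSMs in [9] concern smooth continuous problems. Convex problems with unrelaxable integer variables can be solved exactly [15, 19], but exact solution needs a number of queries exponential in $p$ [4, 14]. These results do not say what a smaller budget buys. The closest result for polynomial budgets is due to Belloni et al. [5], who minimize to accuracy $\epsilon$ a function that is uniformly within $\epsilon/N$ of a convex one. Combined with rounding, it gives the error $O(Gp^{1+1/q})$ for pure integer problems on a box that are $G$-Lipschitz in $\ell_q$.

We prove the following, for budgets ranging from polynomial to exponential. The exact ranges appear in the theorems.

- Given a sufficiently interior starting point, a nonmonotone DSM that uses only comparisons does as well, up to a tolerance, as any level set containing a translate of
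$$\{(0;v):\ \|v\|_\infty\le 420N/\ln Q,\ \ \|v\|_2\le 420N/\sqrt{\ln Q}\}.$$
No smoothness or Lipschitz constant is involved (Theorem 2).
- The first radius has optimal order for all $n$ and all $p\ge1$ (Theorem 4). Even with a single integer variable, it grows with the number of *continuous* variables. The second radius has optimal order when $n=O(p)$ (Theorem 5).
- Under box constraints, variable separation removes $n$ from the error. For each fixed finite $q$, the optimal error on the Lipschitz class is of order $Gp^{1/q}\sqrt{p/\ln Q}$ (Theorems 3 and 5). For $q=\infty$ our bounds differ by a factor $\sqrt{\ln p}$.

Several ingredients are borrowed. Geometric weights on nested level sets come from $1/k$ sampling and diffusive nested sampling [7, 12]. Differences of stored points are the directions of differential evolution [18]. Keeping a random value attached to the current point is the pseudo-marginal device [3]. Kannan and Vempala [13] used randomized rounding to sample lattice points of polytopes with a large inradius. Our lower bounds hide a random direction, as in [8, 17], but the concealment here comes from integrality and all values are exact.

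The main difficulty is that the rounded barrier function is not uniformly close to a convex function. A random walk may be trapped, and most of its mass may lie where rounding is unreliable. We do not prove that the walk mixes. We prove that its density becomes almost constant on a chain of convex subsets, and that this suffices to learn the next reference value and the next directions.

Section 2 contains the assumptions, two lemmas on search directions and the essential algorithm. Section 3 proves its convergence, and Sect. 4 studies rounding. Section 5 solves (1). Section 6 presents the test problems that give the lower bounds.

**Notation**

- Superscripts on vectors denote components, $N=n+p$, and $\|\cdot\|$ is the Euclidean norm.
- A convex body is a compact convex set with interior points, and $|C|$ is its volume.
- Sums, differences and multiples of sets are taken elementwise.
- $W(\varrho,\rho)=\{(0;v)\in\mathbb R^n\times\mathbb R^p:\|v\|_\infty\le\varrho,\ \|v\|\le\rho\}$.
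- The parameter $m$ is always a power of two with $m\ge\max\{2^{12},N+1\}$.

## 2 Preliminaries

We use the following assumptions.

**A1:** $\Omega$ is a convex body, and $g$ is convex and continuous on $\Omega$. We put $\Delta=\max_\Omega g-\min_\Omega g$.

**A2:** An evaluation takes a point of $\mathbb R^n\times\mathbb Z^p$. It returns the value of $g$ if the point is in $\Omega$, and "infeasible" otherwise. A method returns one of the points it has evaluated.

**A3:** We know $y_0\in\mathcal F$, a box $B_0$ centered at the origin, and $R\ge1$ such that $y_0+B_0\subseteq\Omega\subseteq y_0+RB_0$.

**Definition 1** A point $\hat y\in\mathcal F$ is *$(W,\varepsilon)$-optimal* when

$$g(\hat y)\le\max_{c+W}g+\varepsilon\Delta\quad\text{for every }c\in\mathbb R^N\text{ with }c+W\subseteq\Omega .$$

This is a global condition, and it becomes stronger as $W$ shrinks. We regard $W$ as the resolution of a method.

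**Remark 1** With derivatives, a cube of constant side is attainable. Let $n=0$, and let a level set $K$ contain a cube of half-side 1. Run the ellipsoid method and round each center $y$ to a nearest integer point $z$. If $z\notin K$, a subgradient or separating hyperplane at $z$ gives $a\ne0$ with $\max_{k\in K}a^Tk\le a^Tz$. Every $c$ with $c+[-\frac12,\frac12]^p\subseteq K$ then satisfies $a^Tc\le a^Tz-\|a\|_1/2\le a^Ty$. These $c$ fill volume at least 1, so $K$ is reached in polynomially many steps.

The essential algorithm works on a box $B\subset\mathbb R^N$. Its access to the problem is a procedure that, given $y\in B$, returns a random real *label* $F(y)$. The law of $F(y)$ depends measurably on $y$, and every call uses fresh randomness.

**Definition 2** A *ladder* for $F$ is a finite sequence of convex bodies $B=C_0\supseteq C_1\supseteq\dots\supseteq C_*$, with thresholds $\psi_0\ge\psi_1\ge\dots\ge\psi_*$, such that for all $i$

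$$|C_{i+1}|\ge|C_i|/2,\qquad |C_*|\ge2^{1-m}|B|, \tag{2a}$$

$$\int_B\Pr(F(y)\le\psi_i)\,dy\le m|C_i|, \tag{2b}$$

$$\int_{C_i}\Pr(F(y)>\psi_i)\,dy\le m^{-26}|C_i|. \tag{2c}$$

The algorithm does not know the ladder. Outside $C_i$ the labels are arbitrary, subject only to (2b).

**Remark 2** Let a continuous convex function on a convex body have a sublevel set of positive volume at level $\psi_*$. The volume of its sublevel sets is continuous on $[\psi_*,\infty)$. Hence finitely many of them lead from the whole body down to level $\psi_*$, each having at least half the volume of the preceding one.

### 2.1 The search directions

The directions are differences of points stored in a finite archive $A$.

**Definition 3** $A$ *spans* the convex body $C$ when $C-C\subseteq2N\operatorname{conv}D$, where $D=(A\cap C)-(A\cap C)$.

A vertex of a box together with its $N$ adjacent vertices spans the box. Enlarging $A$ preserves the property.

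**Lemma 1** *If $A$ meets $C\cap H$ for every closed halfspace $H$ with $|C\cap H|\ge|C|/4$, then $A$ spans $C$.*

*Proof* Let $\omega$ be the width of $C$ along a unit vector $a$. Join any section orthogonal to $a$ to the two extreme points of $C$ along $a$. The resulting cones show that the section has $(N-1)$-volume at most $N|C|/\omega$. The two hyperplanes orthogonal to $a$ that cut off a quarter of $C$ are therefore at least $\omega/(2N)$ apart. Thus $\max_{d\in D}a^Td\ge\omega/(2N)$, while $\omega$ is the support function of $C-C$ at $a$. □

**Lemma 2** *Let $A$ span $C$, and let $v:C\to[0,1]$ be measurable. Suppose that for all $d\in A-A$*

$$\int_{-1}^1\int_{C\cap(C-\tau d)}|v(y+\tau d)-v(y)|\,dy\,d\tau\le m^{-25}|C|. \tag{3}$$

*Then $\int_C|v-a|\le2m^{-5}|C|$ for some number $a$.*

*Proof* Choose $d_1,\dots,d_N\in D$ with the largest absolute determinant. By Cramer's rule, every element of $D$ has coordinates in $[-1,1]$ in this basis. The statement is affinely invariant, so we may assume that $d_i=e_i$ and that the centroid of $C$ is the origin. Then $\operatorname{diam}C\le2N^{3/2}$. The classical inclusion $-C\subseteq NC$ gives $\pm e_i\in(N+1)C$, and so $[-1,1]^N\subseteq2N^2C$.

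Put $\eta=m^{-5}$, $h=\eta/(2N^3)$ and $C'=(1-\eta/N)C$. Then $C'+[0,h]^N\subseteq C$ and $|C\setminus C'|\le\eta|C|$. For $y\in C'$, let $\bar v(y)$ be the average of $v$ over $y+[0,h]^N$. This function is Lipschitz. Write $J=m^{-25}|C|$. Changing one coordinate at a time in (3) gives

$$\int_{C'}|\bar v-v|\le NJ/h .$$

Almost everywhere, $h\,\partial_i\bar v(y)$ is the average of $v(y+\xi+he_i)-v(y+\xi)$ over the face $\xi^i=0$ of $[0,h]^N$. Insert the intermediate point $y+\xi+\tau e_i$ and average over $\tau\in[0,h]$. By (3),

$$\int_{C'}|\partial_i\bar v|\le2J/h^2 .$$

The $L^1$ Poincaré inequality for convex domains [2] states that $\int_{C'}|\bar v-a|\le\frac12\operatorname{diam}(C')\int_{C'}\|\nabla\bar v\|$, where $a$ is the mean of $\bar v$. Altogether,

$$\int_C|v-a|\le\eta|C|+3N^{5/2}J/h^2\le\left(m^{-5}+12N^9m^{-15}\right)|C|\le2m^{-5}|C|.\qquad\square$$

### 2.2 The essential algorithm

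Algorithm 1 keeps records $+\infty=\varphi_0\ge\varphi_1\ge\cdots$. A trial point is accepted when its label does not exceed a reference $\varphi$, drawn among the records that bound the current label from above. Labels are only compared.

```
SEARCH(F, B, m)
  φ_0 = +∞;  A = {a vertex of B and its adjacent vertices}
  FOR k = 0, ..., m−2                                  (stage k)
     Perform m^11 independent calls [y, α] = RUN()
     φ_{k+1} = minimum of φ_k and the first m^3 returned labels α
     Add the m^11 returned points y to A
  END-FOR
  RETURN the call of F with the smallest label

[y, α] = RUN()
  Draw y uniformly in B;  α = F(y)
  REPEAT m^82 times
     With probability 1/2 skip this repetition
     Draw a, a' uniformly in A, and τ uniformly in [−1,1]
     y' = y + τ(a − a')
     j  = largest index in {0,...,k} with α ≤ φ_j
     i  = number of heads of a fair coin before the first tail
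     φ  = φ_{max(j−i,0)}
     IF y' ∈ B
        α' = F(y')
        IF α' ≤ φ   [y, α] = [y', α']
     END-IF
  END-REPEAT
```

**Algorithm 1** SEARCH() calls $F$ at most $m^{94}$ times, and $A$ never has more than $m^{12}$ points.

## 3 Nonmonotone DSMs with variables in $\mathbb R^N$

Suppose that $F$ has a ladder, and normalize volume so that $|B|=1$. Let $\kappa\le m-1$ be the least positive integer with $|C_*|\ge2^{-\kappa}$. For $j=0,\dots,\kappa$, rename as $(C_j,\psi_j)$ the last member of the ladder whose volume is at least $2^{-j}$. By (2a),

$$C_0=B,\qquad\psi_\kappa=\psi_*,\qquad2^{-j}\le|C_j|\le2^{1-j}. \tag{4}$$

Put $\ell=6\log_2m$. We call stage $k\le\kappa$ *regular* if, when it begins, $A$ spans $C_0,\dots,C_k$ and

$$\psi_{\min\{j+\ell,\kappa\}}<\varphi_j\le\psi_j,\qquad j=1,\dots,k. \tag{5}$$

Stage 0 is regular, and stage $\kappa$ cannot be.

Fix a regular stage $k$ and condition on the preceding stages. Define

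$$w(\alpha)=1+\sum_{j=1}^k2^{j-1}\mathbf 1\{\alpha\le\varphi_j\}.$$

Thus $w(\alpha)=2^j$ for the index $j$ computed in RUN(), and a trial in $B$ is accepted with probability $\min\{1,w(\alpha')/w(\alpha)\}$. Let $\nu_y$ be the law of $F(y)$. The steps $\tau(a-a')$ have a symmetric law, so the transition operator $P$ of the pair $(y,\alpha)$ is self-adjoint for the measure

$$\pi(dy,d\alpha)=w(\alpha)\,dy\,\nu_y(d\alpha).$$

Its spectrum lies in $[0,1]$, because a repetition is skipped with probability $1/2$. The initial state has density $u_0=1/w$ with respect to $\pi$. The returned state has density $u=P^Mu_0$, where $M=m^{82}$, and $0\le u\le1$.

By (2b), (4) and (5), the total mass of $\pi$ is at most $1+km\le m^2$. The left inequality in (5) gives

$$\alpha\le\psi_j\ \Rightarrow\ w(\alpha)\ge2^{j-\ell}=2^jm^{-6},\qquad j=0,\dots,k+1. \tag{6}$$

**Lemma 3** *At a regular stage $k$, every measurable $E\subseteq C_{k+1}$ with $|E|\ge|C_{k+1}|/4$ satisfies*

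$$\int_E\int_{\alpha\le\psi_{k+1}}u(y,\alpha)\,\nu_y(d\alpha)\,dy\ge\frac{|E|}{2m^2}. \tag{7}$$

*Proof* Put $v(y)=\int u(y,\alpha)\,\nu_y(d\alpha)$. Since $\int P^{M/2}u_0\,d\pi=1$, the Cauchy–Schwarz inequality gives

$$\int_Bv=\langle u,u_0\rangle_\pi=\|P^{M/2}u_0\|_\pi^2\ge m^{-2}. \tag{8}$$

Moreover $\|u_0\|_\pi\le1$, and so

$$\langle u,u-Pu\rangle_\pi\le\max_{0\le\lambda\le1}\lambda^{2M}(1-\lambda)\le\frac1{2M}.$$

Fix $d\in A-A$ and $j\le k$. Write $y'=y+\tau d$, and let $\alpha,\alpha'$ be independent labels at $y,y'$. The direction $d$ is drawn with probability at least $m^{-24}$. Expanding the Dirichlet form, we obtain

$$\int_{-1}^1\int_{y,y'\in C_j}\mathbb E\left[\min\{w(\alpha),w(\alpha')\}\big(u(y,\alpha)-u(y',\alpha')\big)^2\right]dy\,d\tau\le\frac{4m^{24}}M .$$

Now use $|v(y)-v(y')|\le\mathbb E|u(y,\alpha)-u(y',\alpha')|$ to bound the left side of (3) on $C_j$. When $\alpha,\alpha'\le\psi_j$, both weights are at least $m^{-6}/|C_j|$, by (4) and (6). By Cauchy–Schwarz, this event contributes at most $(8m^{30}/M)^{1/2}|C_j|\le3m^{-26}|C_j|$. Its complement contributes at most $4m^{-26}|C_j|$, by (2c). Hence (3) holds, and Lemma 2 gives numbers $a_j$ with

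$$\int_{C_j}|v-a_j|\le2m^{-5}|C_j|,\qquad j=0,\dots,k.$$

By (8), $a_0\ge m^{-2}-2m^{-5}$. Since $C_{j+1}\subseteq C_j$ and $|C_{j+1}|\ge|C_j|/4$, integration over $C_{j+1}$ gives $|a_{j+1}-a_j|\le10m^{-5}$ for $j<k$. Thus $a_k\ge m^{-2}-10m^{-4}$.

Finally, $|E|\ge|C_k|/16$, so $\int_Ev\ge(a_k-32m^{-5})|E|$. By (2c), discarding the labels above $\psi_{k+1}$ costs at most $4m^{-26}|E|$. This proves (7). □

**Theorem 1** *If $F$ has a ladder, then SEARCH() returns a label not exceeding $\psi_*$ with probability at least $1-3/m$.*

*Proof* Consider a regular stage $k$. We bound three ways in which it can fail.

*The new record is too high.* If $\varphi_k\le\psi_{k+1}$, then $\varphi_{k+1}\le\psi_{k+1}$. Otherwise $w=2^k$ on the labels $\alpha\le\psi_{k+1}$. By (7) with $E=C_{k+1}$, each run returns such a label with probability at least $1/(4m^2)$. Hence $\varphi_{k+1}>\psi_{k+1}$ has probability at most $e^{-m/4}\le m^{-2}$.

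*The new record is too low.* If $k+1+\ell\ge\kappa$, a violation of the left inequality in (5) for $j=k+1$ means that $\varphi_{k+1}\le\psi_*$, which is our goal. Otherwise, by $u\le1$, (2b) and (4), a run returns a label $\alpha\le\psi_{k+1+\ell}$ with probability at most $2^k\,m\,2^{-k-\ell}=m^{-5}$. Since $\varphi_k>\psi_{k+1+\ell}$, the violation has probability at most $m^{-2}$.

*The new archive does not span $C_{k+1}$.* We use the $\epsilon$-net theorem [6]. For a family of sets of VC dimension at most $d$, a sample of

$$\max\left\{\frac4\epsilon\log_2\frac2\delta,\ \frac{8d}\epsilon\log_2\frac{13}\epsilon\right\}$$

independent, identically distributed points meets every member of probability greater than $\epsilon$, except with probability $\delta$. The sets $C_{k+1}\cap H$, with $H$ a closed halfspace, have VC dimension at most $N+1\le m$. By (6) and (7), those of volume at least $|C_{k+1}|/4$ receive the returned point with probability at least $m^{-8}/8$. For $\epsilon=m^{-9}$ and $\delta=m^{-2}$, the $m^{11}$ runs suffice. By Lemma 1, this failure has probability at most $m^{-2}$.

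So, except with probability $3m^{-2}$, either $\varphi_{k+1}\le\psi_*$ or stage $k+1$ is regular. Stage $\kappa\le m-1$ cannot be regular, and the theorem follows. □

## 4 The integer variables

For $y\in\mathbb R^N$, let $[y]$ be its *random rounding*. Each of the last $p$ components is rounded independently, upward with probability equal to its fractional part and downward otherwise. Let $U$ be uniform on $T=\{0\}\times[-1,1]^p$.

**Lemma 4** *If $\phi$ is convex on $y+T$, then $\phi(y)\le\mathbb E\phi([y])\le\mathbb E\phi(y+U)$.*

*Proof* If $y^j$ has fractional part $a$, round it upward exactly when $U^j>1-2a$. The conditional mean of $U^j$ is $1-a$ on this event and $-a$ on its complement. Thus $[y]=\mathbb E(y+U\mid[y])$, and Jensen's inequality gives both bounds. □

Define

$$S=\frac{4N}{\ln m},\qquad r=\sqrt{27\ln m},\qquad Z=W(1,r). \tag{9}$$

Rounding typically moves a point by a distance of order $\sqrt p$, which may be much larger than $r$. The next lemma shows that a random point of a wide convex body nevertheless stays within $Z$ of the body.

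**Lemma 5** *If the convex body $K$ contains a translate of $SZ$, then*

$$\int_{\mathbb R^N}\Pr([y]\in K)\,dy\le m^{1/2}|K|, \tag{10a}$$

$$\int_K\Pr([y]\notin K+Z)\,dy\le m^{-26}|K|. \tag{10b}$$

*Proof* For $y\in K+T$, put $d(y)=\min\{\|v\|:v\in T,\ y+v\in K\}$. This function is convex. The set $\{d\le t\}$ lies in $K+(1+t/r)Z$, and hence in a translate of $\big(1+(1+t/r)/S\big)K$. Its volume is therefore at most

$$m^{(1+t/r)/4}|K|\le m^{1/4+1/432}\,e^{t^2/4}|K|.$$

It follows that

$$\int_{K+T}e^{-d(y)^2/2}\,dy=\int_0^\infty te^{-t^2/2}\,|\{d\le t\}|\,dt\le2m^{1/4+1/432}|K|\le m^{1/2}|K|. \tag{11}$$

Let $V$ be either $-U$ or $[y]-y$. Then $V\in T$ and $\mathbb Ee^{a^TV}\le e^{\|a\|^2/6}$, in the second case by Lemma 4. The convex set $T\cap(K-y)$ is at distance $d(y)$ from the origin. A separating halfspace and Chernoff's bound give

$$\Pr(y+V\in K)\le e^{-3d(y)^2/2}, \tag{12}$$

and the probability vanishes for $y\notin K+T$. Now (10a) follows from (11).

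For $y\in K$, the event $[y]\notin K+Z$ means that $d([y])>r$. By Markov's inequality and Lemma 4, its probability is at most $m^{-27}\,\mathbb Ee^{d(y+U)^2}$. By (11) and (12),

$$\int_K\mathbb Ee^{d(y+U)^2}dy=\int_{K+T}e^{d(y)^2}\Pr(y-U\in K)\,dy\le m^{1/2}|K|.$$

This proves (10b). □

For a Lipschitz function, a preliminary perturbation of size $b$ makes the mean effect of rounding decay like $1/b$.

**Lemma 6** *Let $n=0$ and $1\le q<\infty$, and let $f:\mathbb R^p\to\mathbb R$ be convex and $G$-Lipschitz for $\|\cdot\|_q$. Let $\xi$ have independent components with density $\chi(t)\propto(b-|t|)_+^q$. Then for every $y$*

$$0\le\mathbb Ef([y+\xi])-\mathbb Ef(y+\xi)\le Gp^{1/q}q/b .$$

*Proof* Put $V=\xi+U$, with $U$ independent of $\xi$. Lemma 4 gives the left inequality, and also $\mathbb Ef([y+\xi])\le\mathbb Ef(y+V)$. By Jensen's inequality,

$$\mathbb Ef(y+\xi)\ge\mathbb Ef\big(y+V-\mathbb E(U\mid V)\big)\ge\mathbb Ef(y+V)-G\,\mathbb E\|\mathbb E(U\mid V)\|_q .$$

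Integration by parts gives $\int_{-1}^1t\,\chi(v-t)\,dt=-\int_{-1}^1\frac{1-t^2}2\chi'(v-t)\,dt$. Since $|\chi'(t)|/\chi(t)=q/(b-|t|)$ almost everywhere on $(-b,b)$,

$$|\mathbb E(U^j\mid V)|\le\frac12\,\mathbb E\Big(\frac q{b-|\xi^j|}\ \Big|\ V^j\Big).$$

The $q$-th moment of $q/(b-|\xi^j|)$ is $(q+1)(q/b)^q\le(2q/b)^q$. Hence $\mathbb E\|\mathbb E(U\mid V)\|_q^q\le p(q/b)^q$, which completes the proof. □

## 5 Mixed integer optimization

In this section $c_0$ and $c_1$ are sufficiently large absolute constants.

### 5.1 Nonlinear constraints

An infeasible trial point is labelled by the amount of backtracking toward $y_0$ that restores feasibility. One ladder then covers both the constraints and the objective.

**Theorem 2** *Let **A1–A3** hold, let $0<\varepsilon\le1$, and let*

$$\big(2N\log_2(2R/\varepsilon)\big)^{c_0}\le Q\le e^N .$$

*Suppose that the half-sides of $B_0$ along the integer variables are at least $420N/\ln Q$. Then SEARCH(), with the labels defined below, uses at most $Q$ evaluations and returns with probability at least $0.99$ a $(W,\varepsilon)$-optimal point, where*

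$$W=W\Big(\frac{420N}{\ln Q},\ \frac{420N}{\sqrt{\ln Q}}\Big).$$

*It uses only feasibility tests and comparisons between values of $g$.*

*Proof* Let $m$ be the largest power of two with $m^{96}\le Q$. For large $c_0$ we have $m\ge2^{12}$ and $m\ge(3N\log_2(2R/\varepsilon))^4$. Then $\ln Q/104\le\ln m\le\ln Q/96$, and (9) gives

$$S\ge1,\qquad(S+1)Z\subseteq W,\qquad(S+1)T\subseteq B_0 .$$

Translate so that $y_0=0$. Put $\vartheta=S/(S+1)$, so that $\vartheta^{-N}\le m^{1/4}$. For a convex body $K$ write $K^-=\{y:y+Z\subseteq K\}$. By convexity,

$$c+(S+1)Z\subseteq K\ \Rightarrow\ c+SZ\subseteq c+\vartheta(K-c)\subseteq K^-. \tag{13}$$

In particular, $\vartheta\Omega\subseteq\Omega^-$.

*The labels.* Put $\mu=2^{-1/N}$, $I=\lceil N\log_2(2R)\rceil$ and $B=\mu^{-I}\vartheta B_0$. Then $\Omega\subseteq B$. Given $y\in B$, evaluate independent roundings $[\mu^iy]$ for $i=0,\dots,I$. Let $i$ be the first index that gives a feasible point, or $I+1$ if there is none. With $\bar\psi=\max_\Omega g$, set

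$$F(y)=\begin{cases}g([y])&\text{if }i=0,\\ \bar\psi+i&\text{if }i\ge1.\end{cases}$$

Labels can be compared without knowing $\bar\psi$. Each costs $I+1\le m^{1/4}$ evaluations, so the budget is respected.

*The upper part of the ladder.* For $i=I,I-1,\dots,0$, take the body $D_i=B\cap\mu^{-i}\Omega^-$ with threshold $\bar\psi+i$. We have $D_I=B$, $D_0=\Omega^-$ and $\mu D_{i+1}\subseteq D_i\subseteq D_{i+1}$. Thus the volume is at most halved at each step.

The body $\mu^iD_i$ contains $\vartheta B_0\supseteq SZ$, and $\mu^iD_i+Z\subseteq\Omega$. A label above $\bar\psi+i$ requires $[\mu^iy]\notin\Omega$. Hence (10b), applied to $\mu^iD_i$, gives (2c).

Next, $ST\subseteq\mu^iB$. So for $y\in B$, a feasible $[\mu^iy]$ lies in $K=\Omega\cap\vartheta^{-1}\mu^iB$. This body contains $SZ$, and $\vartheta K\subseteq\mu^iD_i$. By (10a),

$$\int_B\Pr([\mu^iy]\in\Omega)\,dy\le m^{3/4}|D_i| .$$

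Summing over the indices $0,\dots,i$ gives (2b), because $I+1\le m^{1/4}$.

*The lower part of the ladder.* Let $c$ minimize $\max_{c+W}g$ subject to $c+W\subseteq\Omega$. It exists by compactness, since $W\subseteq B_0\subseteq\Omega$. Put

$$\psi_*=\min\Big\{\bar\psi,\ \max_{c+W}g+\varepsilon\Delta\Big\},\qquad K_\psi=\{y\in\Omega:g(y)\le\psi\}.$$

For $\psi_*\le\psi\le\bar\psi$, consider the set $K_\psi^-$ with threshold $\psi$. Since $K_\psi\supseteq c+\varepsilon(\Omega-c)$, (13) shows that

$$|K_\psi^-|\ge\vartheta^N|K_\psi|\ge\varepsilon^N|\vartheta B_0|=\varepsilon^N2^{-I}|B|\ge2^{1-m}|B| .$$

It also shows that $K_\psi^-$ contains $c+SZ$. The event $F(y)\le\psi$ is the event $[y]\in K_\psi$. Thus (10a) for $K_\psi$ gives (2b), and (10b) for $K_\psi^-$ gives (2c).

The bodies $K_\psi^-$ are the sublevel sets of the continuous convex function $y\mapsto\max_{v\in Z}g(y+v)$ on $\Omega^-$. By Remark 2, finitely many of them continue the ladder from $D_0$ down to the threshold $\psi_*$.

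By Theorem 1, SEARCH() finds a label at most $\psi_*$ with probability at least $0.99$. Such a label is the value of $g$ at an evaluated point of $\mathcal F$, and that point is $(W,\varepsilon)$-optimal. □

### 5.2 Variable separation for box constraints

When $\Omega$ is a known box, the continuous variables can be minimized separately for each $z$. No interior starting point is needed, and binary variables are allowed.

**A4:** $\Omega$ is a known box. The bounds on $z$ are integers, and the range of each $z^j$ is at most $R$. For some $G>0$ and a known $q\in[1,\infty]$, we have $|g(x;y)-g(x;y')|\le G\|y-y'\|_q$ on $\Omega$.

**Theorem 3** *Let **A1, A2, A4** hold, and let $\big(2N\log_2(2+R+\Delta/G)\big)^{c_0}\le Q\le e^p$. A nested use of SEARCH() with at most $Q$ evaluations returns, with probability at least $0.99$, a point $\hat y\in\mathcal F$ such that*

$$g(\hat y)-\min_\Omega g\le c_1\,Gp^{1/q}\sqrt{\frac{p\,\min\{q,1+\ln p\}}{\ln Q}} .$$

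*Proof* Replacing $q$ by $\min\{q,1+\ln p\}$ preserves the Lipschitz condition and increases $p^{1/q}$ by a factor at most $e$. So assume $q\le1+\ln p$. Let $m$ be the largest power of two with $m^{192}\le Q$, and put

$$\Gamma=Gp^{1/q},\qquad b=\Big\lceil\sqrt{qp/\ln m}\,\Big\rceil\le2\sqrt{qp/\ln m},\qquad\delta=\Gamma q/b .$$

For large $c_0$ we have $m\ge\max\{2^{12},128N^2\}$, and both $p\log_2R$ and $n\log_2(1+\Delta/\delta)$ are at most $m-1$.

The function $f(y)=\min_xg(x;y)$ is convex and $G$-Lipschitz. Extend it to $\mathbb R^p$ with these properties, by infimal convolution with $G\|\cdot\|_q$.

*The inner problem.* If $n\ge1$ and $z$ is fixed, the sublevel sets of $g(\cdot\,;z)$ down to level $f(z)+\delta$ yield a ladder for the exact labels $g(x;z)$, by Remark 2. The best of $m$ independent executions of SEARCH() therefore has a value in $[f(z),f(z)+\delta]$, except with probability $2^{-m}$. If $n=0$, one evaluation gives $f(z)$.

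*The outer problem.* Fix at its lower bound every integer variable whose range is at most $2b$. If none remains, one inner solution gives an error at most $2b\Gamma+\delta$, which suffices. Otherwise, let $B$ be the box of the remaining integer variables with each bound moved inward by $b$. Let $\xi$ be as in Lemma 6 in these variables, and put $\bar f(y)=\mathbb Ef(y+\xi)$. This function is convex and $\Gamma$-Lipschitz for $\|\cdot\|_\infty$, and

$$\min_B\bar f\le\min_\Omega g+2b\Gamma .$$

Given $y\in B$, draw $m^2$ independent copies of $[y+\xi]$. They all satisfy the bounds. Solve the inner problem for each, and let $F(y)$ be the average of the values found. The whole method uses at most $m^{94}\cdot m^2\cdot m\cdot m^{94}\le Q$ evaluations.

The variable $f([y+\xi])$ ranges over an interval of length at most $4b\Gamma$. By Hoeffding's inequality, its sample mean deviates from its expectation by more than $\delta$ with probability at most $2\exp(-m^2q^2/(8b^4))\le2e^{-m}$. With Lemma 6, this gives

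$$|F(y)-\bar f(y)|\le3\delta, \tag{14}$$

except with probability $2e^{-m}+m^22^{-m}$. For the analysis, clip every label so that (14) always holds. This changes the execution with probability less than $1/m$.

Let $\psi\ge\min_B\bar f+6\delta p/\ln m$, and take the body $C=\{y\in B:\bar f(y)\le\psi\}$ with threshold $\psi+3\delta$. Condition (2c) follows from (14). A label at most $\psi+3\delta$ can occur only in $\{\bar f\le\psi+6\delta\}$. By convexity, this set has volume at most $(1+\ln m/p)^p|C|\le m|C|$, which gives (2b). Since $6\delta p/\ln m\ge\Gamma$, the body $C$ contains a unit cube and has relative volume at least $R^{-p}$. Remark 2 provides a ladder.

Each label is an average of values of $g$ at evaluated feasible points. By Theorem 1, with probability at least $1-4/m$, the best evaluated point has error at most

$$2b\Gamma+\frac{6\delta p}{\ln m}+3\delta\le13\,\Gamma\sqrt{qp/\ln m}.$$

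Since $\ln m\ge\ln Q/208$, the proof is complete. □

## 6 Test problems

The following problems defeat every randomized method that makes at most $Q$ evaluations under **A2**, whether or not it is a DSM. Each family is indexed by a sign vector $\sigma$.

**Lemma 7** *Suppose that, at each fixed evaluation point, the problem indexed by a uniformly random $\sigma$ answers as a fixed reference problem does, except with probability $Q^{-2}$. Then for every method there is a $\sigma$ for which, with probability at least $1-1/Q$, all the answers received are those of the reference problem.*

*Proof* Run the method on the reference problem. Its evaluation points are independent of $\sigma$. By the union bound, except with probability $1/Q$, all answers agree with those of problem $\sigma$, and then the two executions coincide. Average over $\sigma$. □

### 6.1 Tilted cylinder

The base of a cylinder is tilted so slightly that it stays between two integer levels wherever the method looks.

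**Theorem 4** *Let $p\ge1$, $2\le Q\le e^{(N-1)/6}$ and $\varepsilon\le1/(40N^2)$. For every method there is a problem satisfying **A1–A3**, with $g(x;z)=z^p$, $B_0=[-N,N]^N$ and $R=4N^2$, on which the output is $(W(\varrho,\infty),\varepsilon)$-optimal with probability at most $1/Q$, where*

$$\varrho=\frac{N-1}{144\ln Q}.$$

*Proof* Write points as $(v;t)$, with $v\in\mathbb R^{N-1}$ and $t=z^p$. Put $H=4N^2$, $\gamma=\sqrt{6\ln Q/(N-1)}\in[2/\sqrt N,1]$ and $u=\sigma/\sqrt{N-1}$. Define the norm

$$h(v)=\max\{a^Tv:\ \|a\|\le1,\ |a^Tu|\le\gamma\}.$$

Then $\gamma\|v\|\le h(v)\le\|v\|$ and $h(u)=\gamma$. Let

$$\Omega_\sigma=\Big\{(v;t):\ h(v)\le H,\ \ -\frac12-\frac{u^Tv}{3\gamma H}\le t\le H\Big\}.$$

On this convex body, $\|v\|\le H/\gamma$ and $-N\le t\le H$. Thus $\Delta\le5N^2$, and **A3** holds with $y_0=(0;H/2)$.

For a fixed $v$, Hoeffding's inequality gives $|u^Tv|\le\gamma\|v\|$, except with probability $2Q^{-3}\le Q^{-2}$. In that case $h(v)=\|v\|$, and if $\|v\|\le H$, the lower bound on $t$ lies in $[-5/6,-1/6]$. For integer $t$, the point is then feasible exactly when it belongs to the reference cylinder $\{\|v\|\le H,\ 0\le t\le H\}$. By Lemma 7, for some $\sigma$, the output is infeasible or has $t\ge0$ with probability at least $1-1/Q$.

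Now consider the cube of half-side $\varrho=1/(24\gamma^2)$ centered at $\big(Hu/(2\gamma);\,-\tfrac12-\varrho\big)$. Its points have $\|v-Hu/(2\gamma)\|\le\sqrt N\varrho\le H/4$. Hence $h(v)\le3H/4$ and $u^Tv\ge H/(4\gamma)$. The lower bound on $t$ is therefore at most $-\frac12-2\varrho$, so the cube lies in $\Omega_\sigma$. On it $g\le-\frac12$, whereas $\varepsilon\Delta\le\frac18$. □

### 6.2 Separable Huber function

Here the constraints are only bounds. Values at integer points determine each slope only up to an interval, and we hide $\sigma$ in that freedom.

**Theorem 5** *Let $2\le Q\le e^{p/128}$, $1\le q\le\infty$, $G>0$ and $\Omega=[-N,N]^N$. For every method there is a convex piecewise linear $g$, independent of $x$ and $G$-Lipschitz for $\|\cdot\|_q$, such that with probability at least $1-1/Q$ the output $\hat y$ is infeasible or satisfies*

$$g(\hat y)-\min_{\mathcal F}g\ge\frac{Gp^{1/q}}{102}\sqrt{\frac p{\ln Q}} . \tag{15}$$

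*With probability at least $1-1/Q$, the output also fails to be $(W(\infty,\rho),\varepsilon)$-optimal for $\rho=p/(204\sqrt{\ln Q})$ and $\varepsilon\le1/(40N)$.*

*Proof* Put

$$\beta=2\sqrt{\ln Q},\qquad\theta=\Big\lfloor\frac p{8\beta^2}\Big\rfloor\ge4,\qquad b=\lceil\sqrt{2\theta}\,\rceil\le2\sqrt\theta .$$

The reference function is $f_0(z)=\sum_j\phi(z^j)\ge0$, where $\phi(t)=\max_{|a|\le b}(2at-a^2)$. For $z\in\mathbb Z^p$, let $a=a(z)$ be its projection on $[-b,b]^p$, and let $J=\{j:|z^j|<b\}$. Define the affine function

$$l_z(y)=2a^Ty-\|a\|^2-\sum_{j\in J}\sigma^j(y^j-z^j).$$

Its slopes are at most $2b$ in absolute value, and $l_z(z)=f_0(z)$.

We claim that $l_z\le f_0$ on $\mathbb Z^p$. The convex function $t\mapsto\phi(t)-2a^jt+(a^j)^2$ is nonnegative. If $j\in J$, it vanishes at $z^j$ and equals 1 at $z^j\pm1$, so it is at least $|t-z^j|$ at every integer $t$. Summing over $j$ proves the claim.

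Let $X_\sigma$ be the set of $z\in\mathbb Z^p\cap[-N,N]^p$ with $\sigma^Ta(z)\le\beta\|a(z)\|$. It contains the origin. Put $f_\sigma=\max_{z\in X_\sigma}l_z$. By the claim, $f_\sigma=f_0$ on $X_\sigma$. A fixed feasible $z$ lies outside $X_\sigma$ with probability at most $e^{-\beta^2/2}=Q^{-2}$, so Lemma 7 applies. For some $\sigma$, with probability at least $1-1/Q$, the method sees no negative value.

On the other hand, $\#J\ge p-\|a\|^2/b^2$ and $\theta/b^2\le\frac12$. For $z\in X_\sigma$ this gives

$$l_z(\theta\sigma)\le(2\theta\beta+\sqrt p)\|a\|-\tfrac12\|a\|^2-\theta p\le4\theta^2\beta^2+p-\theta p\le-\frac{\theta p}4 .$$

The function $f=f_\sigma/(2b)$ is 1-Lipschitz for $\|\cdot\|_1$. Since $\theta\ge p/(40\ln Q)$, at the feasible integer point $\theta\sigma$ we have

$$f(\theta\sigma)\le-\frac{p\sqrt\theta}{16}\le-\frac p{102}\sqrt{\frac p{\ln Q}} .$$

Taking $g=Gp^{1/q-1}f$, and scaling the reference function likewise, proves (15).

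The Euclidean ball of radius $\rho$ around $\theta\sigma$ lies in $[-N,N]^p$. On it $f\le-\frac p{204}\sqrt{p/\ln Q}<-p/20$, while the oscillation of $f$ on the box is at most $2Np$. This proves the last assertion. □

### 6.3 Comments on the test problems

Both families have parameters $R$, $1/\varepsilon$ and $\Delta/G$ (where relevant) that can be taken polynomial in $N$. For large $Q$, both satisfy the condition on $B_0$ in Theorem 2. The upper and lower bounds therefore apply to the same problems as soon as $Q$ exceeds a fixed power of $N$.

Theorems 2 and 4 show that the optimal half-side of the cube is of order $N/\ln Q$, up to $Q=e^{(N-1)/6}$. Up to $Q=e^{p/128}$, Theorem 5 matches the ball radius in Theorem 2 when $n=O(p)$, and it matches the error in Theorem 3 for every fixed finite $q$.

## 7 Conclusion and final remarks

We have analyzed a nonmonotone DSM whose references are its own earlier records and whose directions are differences of its own earlier estimates. On convex mixed-integer problems with yes-or-no constraints and a sufficiently interior starting point, its resolution in the maximum norm is optimal up to a constant factor. With averaging and variable separation, it also attains the optimal order of error on box-constrained $\ell_q$-Lipschitz problems for fixed finite $q$. A comparison with Remark 1 shows that, when the variables are unrelaxable, the absence of derivatives can turn a polynomial number of evaluations into an exponential one.

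The exponents in Algorithm 1 were chosen to keep the proofs short. The theorems determine $\ln Q$ up to a constant factor and make no claim of practical efficiency. Three questions remain open: whether the exponents can be made small, what the optimal ball radius is under nonlinear constraints when $n\gg p$, and whether the factor $\sqrt{\ln p}$ in Theorem 3 is needed for $q=\infty$.
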